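# Geometric ergodicity of the truncated Langevin algorithm for log Gaussian Cox processes: a short proof

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The posterior of a discretized log Gaussian Cox process can be simulated by a Metropolis-adjusted Langevin algorithm with a truncated gradient. A short, self-contained proof is given of the theorem of Møller, Syversveen and Waagepetersen that this algorithm is $\exp(s\|\gamma\|)$-uniformly ergodic. It covers all $s>0$ and all step sizes $0<h\le 2$. The likelihood is handled by a single convexity inequality. The value $s=0$, which appears in the original statement for $0<h<2$, is shown to be inadmissible there. For a nonsingular prior covariance, the bound $h\le2$ is shown to be sharp.

*Key words*: convexity; drift condition; geometric ergodicity; log Gaussian Cox processes; Markov chain Monte Carlo; Metropolis-adjusted Langevin algorithm.

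AMS subject classification: Primary 60J05, 65C05. Secondary 60G55, 62M30.

## 1 Introduction

Log Gaussian Cox processes are standard models for clustered point patterns. Møller *et al.* (1998) developed their theory and proposed to predict the unobserved intensity by means of the Metropolis-adjusted Langevin algorithm (MALA) of Besag (1994) and Roberts and Tweedie (1996b). Their Theorem 4 states that the algorithm is geometrically ergodic when the gradient of the log likelihood is truncated. We take this as the main theorem to be reproved, as it has the most demanding proof in their paper. Their well-known formula for the product densities is a direct evaluation of a normal Laplace transform, and we have nothing to add to it.

The original proof splits the logarithm of the Hastings ratio into five terms. It then sorts the lattice coordinates according to whether they stay bounded or tend to $+\infty$ or $-\infty$. This verifies the 'inward convergence' condition of Roberts and Tweedie (1996b). The conclusion is drawn from the proof of their Theorem 4.1, which in turn rests on the theory in Meyn and Tweedie (1993). Christensen *et al.* (2001) carried the result over to generalized linear mixed models; we have not had access to the text of their proof.

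General criteria for Gaussian proposals are given by Durmus *et al.* (2017, Lemma 4.1) and Roy and Zhang (2023, Theorem 1). They take control of the acceptance probability in the tails as a hypothesis, and this is the main difficulty here. Durmus and Moulines (2022) obtain such control for MALA when the log density has a bounded Hessian. Closest to our argument is Ning (2025, Theorem 4.3), who treats a quadratic potential with a Lipschitz perturbation. There, as here, a quadratic term in the log Hastings ratio dominates when the noise is bounded, so that rejections become rare and a drift condition follows. Neither of the last two results applies to the Poisson log likelihood, which is of exponential size.

Our observation is that, for $0<h\le2$ and fixed noise, *the proposal is a convex combination of the current state and a point in a bounded set*. The log likelihood is concave and bounded above, so it cannot drop by more than a constant. We have not seen this used for the present purpose. It has three advantages: (i) There is no coordinatewise analysis and no need for inward convergence. (ii) Only the leading term of the Hastings ratio is computed. (iii) The form of the likelihood, the form of the truncation and the rank of the covariance matrix play no role. No ergodic theorem is quoted either. The standard last step, from drift to convergence, is proved in a few lines with the weighted norm idea of Hairer and Mattingly (2011).

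Section 2 describes the algorithm, and Section 3 contains the theorem and its proof. Section 4 deals with the cases $s=0$ and $h>2$, and is not needed for the proof. The last step is given in the Appendix.

## 2 The posterior and the truncated MALA

We use the setting of Møller *et al.* (1998, Section 8), with vectors written as rows and $*$ denoting transposition. The Gaussian field is discretized on $N$ cells and represented as $\Gamma Q+\tilde\mu$, where $\Gamma\sim N_d(0,I)$, $Q$ is a real $d\times N$ matrix, and $\tilde\mu\in\mathbb R^N$. Cell $i$ has observed area $A_i$ and contains $n_i$ observed points, with $n_i=A_i=0$ for unobserved cells. Given $\Gamma=\gamma$, the counts are independent and Poisson distributed with means $A_ie^{y_i}$, where $y=\gamma Q+\tilde\mu$. The posterior distribution $\pi$ of $\Gamma$ therefore has density

$$f(\gamma)\propto\exp\{-\|\gamma\|^2/2-U(\gamma)\}\tag{1}$$

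where $e^{-U(\gamma)}$ is the probability of the observed counts. Hence $U\ge0$ and

$$U(\gamma)=\text{const}+\sum_{i=1}^N\left(A_ie^{y_i}-n_iy_i\right),\tag{2}$$

which is convex in $\gamma$.

Fix a step size $h>0$ and a truncation level $H>0$, and put

$$a=1-h/2,\qquad b(\gamma)=(h/2)\big(n_i-(H\wedge e^{y_i})A_i\big)_{i=1}^N\,Q^*.\tag{3}$$

From the state $\gamma$, the truncated MALA proposes

$$\eta(\gamma,Z)=a\gamma+b(\gamma)+\sqrt h\,Z,\qquad Z\sim N_d(0,I).$$

Let $q(\gamma,\cdot)$ be the density of the proposal. A proposed point $\eta$ is accepted with probability

$$\alpha(\gamma,\eta)=1\wedge r(\gamma,\eta),\qquad r(\gamma,\eta)=\frac{f(\eta)q(\eta,\gamma)}{f(\gamma)q(\gamma,\eta)},$$

and on rejection the chain stays at $\gamma$. We write $P$ for the transition kernel and

$$p(\gamma)=E\{1-\alpha(\gamma,\eta(\gamma,Z))\}$$

for the rejection probability. Since $f(\gamma)q(\gamma,\eta)\alpha(\gamma,\eta)$ is symmetric in $(\gamma,\eta)$, the distribution $\pi$ is invariant for $P$. For $\eta=\eta(\gamma,z)$, the definitions give

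$$\log r(\gamma,\eta)=U(\gamma)-U(\eta)+\frac{\|\gamma\|^2-\|\eta\|^2+\|z\|^2}{2}-\frac{\|\gamma-a\eta-b(\eta)\|^2}{2h}.\tag{4}$$

Only two properties of (2) and (3) are needed for the theorem:

- **(A)** $U:\mathbb R^d\to[0,\infty)$ is convex, and hence continuous.
- **(B)** $b:\mathbb R^d\to\mathbb R^d$ is measurable and $B=\sup_\gamma\|b(\gamma)\|<\infty$.

## 3 Geometric ergodicity

Let $V_s(\gamma)=\exp(s\|\gamma\|)$. For a signed measure $\nu$, write $\nu(g)=\int g\,d\nu$ and $\|\nu\|_V=\sup_{|g|\le V}|\nu(g)|$, the supremum being over measurable functions. Also write $Pg(\gamma)=\int g(\eta)P(\gamma,d\eta)$.

**Theorem 1.** *Assume (A) and (B), and let $0<h\le2$ and $s>0$. Then there are constants $R_s<\infty$ and $0<\rho_s<1$ such that*

$$\|P^m(\gamma,\cdot)-\pi\|_{V_s}\le R_s\,\rho_s^m\,V_s(\gamma),\qquad \gamma\in\mathbb R^d,\ m\ge1.\tag{5}$$

*In particular, this holds for the truncated MALA given by (2) and (3), for any data and any $H>0$.*

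*Proof.* Note that $0\le a<1$. Fix $z$, put $\eta=\eta(\gamma,z)$, and let $\|\gamma\|\to\infty$; the $O$-terms below may depend on $z$. We have $\eta=a\gamma+(1-a)w$, where $w=(b(\gamma)+\sqrt h\,z)/(1-a)$ stays bounded by (B). Hence, by (A),

$$U(\eta)\le aU(\gamma)+(1-a)U(w)\le U(\gamma)+O(1).\tag{6}$$

Moreover, $\eta=a\gamma+O(1)$ and $\gamma-a\eta-b(\eta)=(1-a^2)\gamma+O(1)$. Inserting this and (6) in (4) gives

$$\log r(\gamma,\eta)\ge\frac{1-a^2}{2}\Big(1-\frac{1-a^2}{h}\Big)\|\gamma\|^2-O(\|\gamma\|)\to\infty,$$

because $1-(1-a^2)/h=h/4>0$. Thus $\alpha(\gamma,\eta(\gamma,z))\to1$ for every $z$, and $p(\gamma)\to0$ by bounded convergence.

Let $V=V_s$. The chain either moves to the proposal or stays, so

$$PV(\gamma)\le e^{sa\|\gamma\|}\,E\,e^{s(B+\sqrt h\|Z\|)}+p(\gamma)V(\gamma).$$

The right side is bounded on bounded sets, and it is $o(V(\gamma))$ as $\|\gamma\|\to\infty$. Consequently, for some finite $C$,

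$$PV\le V/2+C.\tag{7}$$

Next, $\log f$ and $\log q$ are bounded on bounded sets, so the density $\alpha q$ of accepted moves is bounded away from zero on bounded sets. Let $\lambda$ be the uniform distribution on the unit ball. Since the level sets of $V$ are bounded, for every $M$ there is a $\delta>0$ such that

$$P(\gamma,\cdot)\ge\delta\lambda\quad\text{whenever }V(\gamma)\le M.\tag{8}$$

Finally, $\lambda(V)<\infty$, and $\pi(V)<\infty$ by (1) since $U\ge0$. Now (5) follows from (7) and (8) by the lemma in the Appendix. $\Box$

Møller *et al.* (1998) deduce from (5) a central limit theorem for Monte Carlo averages of functions $g$ with $g^2\le V_s$. That deduction is unchanged. Bounded functions are covered by any $s>0$.

## 4 The range of the parameters

The original theorem is stated for $0<h<2$ and $s\ge0$. Theorem 1 contains all these cases except $s=0$, where the statement is false by part (a) below. What remains true is the total variation bound with $R_s\rho_s^mV_s(\gamma)$ on the right side for any $s>0$, and this is contained in (5). Part (b) shows that the restriction on $h$, which made the convex combination in (6) possible, cannot be relaxed in general.

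**Proposition 1.** *(a) Assume (A) and (B), and let $0<h<2$. Then (5) fails for $s=0$.*

*(b) Let $U$ and $b$ be given by (2) and (3), where $Q$ is square and invertible and some $A_i>0$. If $h>2$, then (5) fails for every $s\ge0$.*

*Proof.* (a) Here $0<a<1$. Let $(\Gamma_l)$ be the chain started at $\gamma$, and let $Z_l$ be the noise used in step $l$. Whether or not the proposal is accepted, $\|\Gamma_l\|\ge a\|\Gamma_{l-1}\|-B-\sqrt h\|Z_l\|$. Hence

$$\|\Gamma_m\|\ge a^m\|\gamma\|-\sum_{l=1}^m\big(B+\sqrt h\|Z_l\|\big).$$

Let $F$ be a ball with $\pi(F)\ge1/2$. For fixed $m$ we obtain $P^m(\gamma,F)\to0$ as $\|\gamma\|\to\infty$. So (5) with $s=0$ would give $R_0\rho_0^m\ge1/2$ for all $m$, which is impossible.

(b) Now $a<0$. Choose $u$ with $uQ=(-1,\dots,-1)$, put $\gamma=tu$, fix $z$, and let $t\to\infty$. Then $U(\gamma)=O(t)$. Every coordinate of $\eta(\gamma,z)Q+\tilde\mu$ equals $|a|t+O(1)$, so $U(\eta(\gamma,z))$ grows exponentially in $t$. The other terms in (4) are $O(t^2)$. Thus $\alpha(\gamma,\eta(\gamma,z))\to0$ for every $z$, and $p(tu)\to1$.

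This is the obstruction to geometric ergodicity identified by Roberts and Tweedie (1996a, Theorem 5.1), and here it can be checked directly. As $\pi$ has no atoms, applying (5) to the indicator of $\{\gamma\}$ gives $p(\gamma)^m\le R_s\rho_s^mV_s(\gamma)$ for all $m$. Hence $p(\gamma)\le\rho_s<1$ for all $\gamma$, a contradiction. $\Box$

## Appendix: From drift and minorization to convergence

The following is a case of Harris' theorem, and it is included to make the proof complete. The idea of tuning the constant in the weight function is due to Hairer and Mattingly (2011); see also Cañizo and Mischler (2021).

**Lemma.** *Let $P$ be a Markov kernel with invariant probability measure $\pi$, let $\lambda$ be a probability measure, and let $V\ge1$ be a finite measurable function with $\pi(V)+\lambda(V)<\infty$. Suppose that (7) holds, and that for every $M$ there is a $\delta>0$ for which (8) holds. Then there are $R<\infty$ and $0<\rho<1$ such that $\|P^m(\gamma,\cdot)-\pi\|_V\le R\rho^mV(\gamma)$ for all $\gamma$ and $m\ge1$.*

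*Proof.* Increase $C$ so that $PV+\lambda(V)\le V/2+C$. Take $M=16C$ and a corresponding $\delta\le1/2$, and define

$$W=V+2C/\delta,\qquad \rho=1-\delta/2\ge3/4,\qquad Tg=Pg-\delta\lambda(g).$$

The total variation measure $|P(\gamma,\cdot)-\delta\lambda|$ has mass $1-\delta$ if $V(\gamma)\le M$, and mass at most $1+\delta$ otherwise. In both cases the mass is at most $1-\delta+2\delta V(\gamma)/M$. The integral of $V$ with respect to this measure is at most $V(\gamma)/2+C$. Therefore $|g|\le W$ implies

$$|Tg|\le\frac V2+C+\frac{2C}{\delta}\Big(1-\delta+\frac{\delta V}{8C}\Big)=\frac34V+\rho\,\frac{2C}{\delta}\le\rho W,$$

and by iteration $|T^mg|\le\rho^mW$. Since $T^mg$ and $P^mg$ differ by a constant and $\pi$ is invariant, we obtain for $|g|\le V$ that

$$|P^mg(\gamma)-\pi(g)|=|T^mg(\gamma)-\pi(T^mg)|\le\rho^m\{W(\gamma)+\pi(W)\}\le R\rho^mV(\gamma),$$

with $R=1+2C/\delta+\pi(W)$. $\Box$
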